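\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rift}{\textsc{Rift}}

\title{\bf Gaussian Mixture Clustering of Log-Concave Data\\ Using a Sharp Ceiling on Relative Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Chakravarti, Balakrishnan and Wasserman (2019) proposed splitting data into clusters when a Gaussian mixture fits better than one Gaussian, with neither model assumed true. However, a mixture fits every non-Gaussian distribution better, clustered or not. We determine how large this spurious improvement can be. Over all log-concave distributions on $\R^d$, the largest gain in expected log-likelihood of $k$ Gaussians over one is of order
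\[
\log k\cdot\log\min\{k,\;1+d/\log k\}
\]
for all $k\ge2$ and $d\ge1$. In particular the gain is $O(\log^2k)$ in every dimension, even though the best Gaussian can be at Kullback--Leibler distance of order $d$ from the truth. The formula interpolates between the thin-shell theorem ($k=2$) and the slicing theorem ($k=\infty$). It yields a relative fit test with finite-sample validity against all log-concave distributions. We also show that misspecified Gaussian mixtures recover both the number and the membership of log-concave clusters of any shape, under an affine invariant separation condition that does not involve the dimension. The required sample size has the optimal dependence on $d$.
\end{abstract}

\section{Introduction}

Gaussian mixtures are routinely fitted to clusters that nobody believes to be Gaussian. It is then hard to say what an improvement in likelihood means. A second component may have found a second group, or it may only be correcting the shape of the first.

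\citet{CBW} studied significance tests in this setting. They showed that the SigClust test of \citet{Liu} can miss well separated clusters, and they introduced the Relative Information Fit Test (\rift). It asks whether a fitted mixture is closer to the truth, in Kullback--Leibler distance, than a fitted Gaussian. This question makes sense when both models are wrong. It remains to connect the answer to clustering. \emph{How much better must the mixture fit before we may conclude that there is more than one cluster?}

In this paper we answer the question when a cluster means an arbitrary log-concave distribution. This allows skewness, exponential tails, hard boundaries, and the uniform distribution on any convex body. One might expect a discouraging answer. For a cube or a simplex in $\R^d$, the best Gaussian loses order $d$ nats per observation, and each new component brings order $d^2$ parameters with which to recover that loss.

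We prove that a second component recovers at most a constant, and that $k$ components recover $O(\log^2k)$, whatever the dimension. More precisely, we find the worst-case gain up to a constant factor for every pair $(k,d)$. No constraint is placed on the means, covariances or weights of the mixture. By contrast, the gain from separating two real clusters grows without bound with their separation. A margin that depends only on $k$ therefore tells the two situations apart. We use this to obtain a valid test for the presence of clusters, a guarantee for clustering by the misspecified likelihood, and a lower confidence bound for the number of clusters that is exact under separation.

\subsection{Related Work}

Tests that compare two misspecified models go back to \citet{Vuong}; see \citet{Park} for recent finite-sample versions. Under misspecification, the inferred number of mixture components can diverge \citep{Cai}. One remedy is to tolerate a user-chosen amount of misfit \citep{Miller}. For log-concave clusters the absolute misfit can be of order $d$, which is why we bound the relative misfit. \citet{Walther} proposed log-concavity as a null hypothesis for detecting mixing, and \citet{Dunn} gave finite-sample tests of it based on the log-concave maximum likelihood estimator.

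The closest statistical result is due to \citet{Coretto}. They show that the components of an eigenvalue-constrained population maximum likelihood mixture correspond to nonparametric clusters that are sufficiently far apart, in a fixed dimension. Their clusters need not be log-concave. In exchange for that assumption we obtain a separation condition that is uniform in the dimension and in the shapes, and we recover the number of clusters.

There is also an algorithmic literature. \citet{AM} cluster log-concave mixtures with separated means. \citet{DKLP} show that well-conditioned, high-dimensional log-concave samples have no large sub-clusters. \citet{BK} allow separation in covariance, for components with certifiable moment and anti-concentration bounds. These papers give efficient algorithms, which we do not, but they do not bound the Gaussian mixture likelihood. For the reverse divergence used in variational inference, $k$ components gain at most $\log k$ for any target \citep{JJ}. In the direction relevant to likelihood, the only earlier bound we know for general log-concave distributions is $O(d)$, which follows from the slicing theorem.

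Our proofs take three recent theorems of convex geometry as inputs. These are the slicing theorem \citep{KLslice}, the variance bound for quadratic forms \citep{Letwin}, and the Kannan--Lov\'asz--Simonovits (KLS) inequality, proved by \citet{BKL} using a criterion of Song and Zhang. We also use the stochastic localization of \citet{Eldan}. Its use for bounding maxima of linear forms is due to \citet{EL}, and \citet{PP} obtain mean width bounds with a logarithm of the same shape as ours. Our eigenvalue estimate follows the scheme of \citet{Guan}. The two main new steps are a decomposition of an arbitrary Gaussian likelihood ratio (Lemma~\ref{lem:decomp}) and a maximal inequality for penalized quadratic polynomials (Lemma~\ref{lem:max}).

\subsection{Outline}

Section~\ref{sec:null} states the main result, the ceiling on relative fit. Section~\ref{sec:test} turns it into a test and analyzes the likelihood when there are several clusters. Section~\ref{sec:seq} gives a sequential procedure for counting clusters, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

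\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Euclidean, Frobenius and operator norms. For a random variable or vector $Y$ we put $\|Y\|_{L^\nu}=(\E\|Y\|^\nu)^{1/\nu}$. The Kullback--Leibler distance is $K(p,q)=\int p\log(p/q)$, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants that may change from line to line, while $C_0,C_1,C_2\ge1$ are fixed universal constants. A distribution is \emph{log-concave} if it has a Lebesgue density whose logarithm is concave, with the value $-\infty$ allowed. It is \emph{isotropic} if it has mean $0$ and covariance $I$.

\section{Setup and the Relative Fit of a Single Cluster}
\label{sec:null}

\subsection{Relative Fit}

Let $\cP_k$ be the set of mixtures of at most $k$ nondegenerate Gaussian densities on $\R^d$. Let $P$ have a finite, nonsingular covariance matrix. The Gaussian density $\phi_P$ with the same mean and covariance maximizes the expected log-likelihood over $\cP_1$. Define
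\[
\Gamma_k(P)=\sup_{q\in\cP_k}\E_P\log\frac{q(X)}{\phi_P(X)}.
\]
If $P$ has a density $p$ of finite entropy, then $\Gamma_k(P)=\inf_{q\in\cP_1}K(p,q)-\inf_{q\in\cP_k}K(p,q)$. Thus $\Gamma_2$ is the quantity $\Gamma^*$ of \citet{CBW}, and \rift\ is designed to reject when it is positive. Its sign alone carries no information about clusters.

\begin{proposition}
\label{prop:pos}
If $P$ is not Gaussian, then $\Gamma_2(P)>0$.
\end{proposition}

\begin{proof}
Suppose that $\Gamma_2(P)=0$ and let $g$ be a Gaussian density. Then $\epsilon^{-1}\E\log(1-\epsilon+\epsilon g/\phi_P)\le0$ for $0<\epsilon\le1/2$. Monotone convergence as $\epsilon\downarrow0$ gives $\E[g(X)/\phi_P(X)]\le1$. Take $g=N(y,\sigma^2I)$, integrate against a continuous, compactly supported $h(y)\ge0$, and let $\sigma\to0$. Fatou's lemma gives $\E[h(X)/\phi_P(X)]\le\int h$. Hence $P(dx)\le\phi_P(x)\,dx$. Both sides have total mass one, so they are equal.
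\end{proof}

\subsection{The Ceiling}

What does carry information is the size of $\Gamma_k$. Put
\[
\psi(k,d)=\log k\cdot\log\min\Big\{k,\;1+\frac d{\log k}\Big\}.
\]

\begin{theorem}
\label{thm:main}
For all $k\ge2$ and $d\ge1$,
\[
c\,\psi(k,d)\;\le\;\sup_{P\text{ log-concave on }\R^d}\Gamma_k(P)\;\le\;C\,\psi(k,d).
\]
The lower bound holds for the product of $d$ exponential distributions. The upper bound holds in the stronger form $\E_P\big(\log(q/\phi_P)\big)_+\le C\psi(k,d)$ for all $q\in\cP_k$.
\end{theorem}

\noindent{\bf Remarks:}
\begin{enumerate}
\item There are three regimes. The ceiling is of order $\log^2k$ when $k\le d$, of order $\log k\cdot\log(ed/\log k)$ when $d\le k\le e^d$, and of order $d$ when $k\ge e^d$. For the uniform distribution on a cube, it takes $e^{cd}$ Gaussians just to halve the error of one.

\item The two ends of the range contain known theorems, so some deep geometric input is unavoidable. Let $P$ be isotropic and $t=1/(2\sqrt d)$. The equal mixture of the two Gaussians $N(0,(1\pm t)^{-1}I)$ shows that
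\[
\Gamma_2(P)\ge\frac{\E\big|\|X\|^2-d\big|}{4\sqrt d}-1 .
\]
So the case $k=2$ contains the thin-shell theorem \citep{KLthin}. As $k\to\infty$ the upper bound becomes $K(p,\phi_P)\le Cd$, the entropic form of the slicing theorem \citep{BM}. We use these theorems and do not reprove them.

\item The lower bound has a simple explanation. Among $k$ independent exponential coordinates, the largest is about $\log k$. A component shifted along that coordinate gains about $\frac12\log^2k$, and its mixing weight costs only $\log k$. The theorem says that this construction, repeated over blocks of coordinates, is optimal up to a constant. The proof is in Appendix~\ref{app:main}.
\end{enumerate}

\subsection{The Likelihood Ratio under the Null}

The dimension-free part of Theorem~\ref{thm:main} comes from a tail bound, which also drives the rest of the paper. For two distributions with means $\mu_1,\mu_2$ and covariances $\Sigma_1,\Sigma_2$, define their \emph{separation}
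\begin{equation}
\label{eq:S}
S(P_1,P_2)=\frac12\log\det\Big(\frac{\Sigma_1+\Sigma_2}2+\frac{(\mu_1-\mu_2)(\mu_1-\mu_2)^T}4\Big)-\frac14\log\det(\Sigma_1\Sigma_2).
\end{equation}
This is the log-likelihood lost by fitting one Gaussian to the equal mixture instead of one to each part. It is affine invariant. If $\Sigma_1=\Sigma_2$, then $S=\frac12\log(1+\Delta^2/4)$, where $\Delta$ is the Mahalanobis distance between the means. If $\mu_1=\mu_2$ and $\Sigma_2=(1+t)\Sigma_1$ with $t$ small, then $S\approx dt^2/16$.

Let $M_1,M_2$ be the second moment matrices of the vector $(1,X)$ under the two distributions. Then $2S=\log\det\frac{M_1+M_2}2-\frac12\log\det(M_1M_2)$. \citet{Sra} proved that the square root of this expression is a metric on positive definite matrices. Hence $\sqrt S$ satisfies the triangle inequality.

\begin{theorem}
\label{thm:tail}
For every log-concave $P$, every Gaussian density $g$ and every $u\ge1$,
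\[
P\Big(\log\frac{g(X)}{\phi_P(X)}>C_1u^2-S(P,g)\Big)\le e^{-u}.
\]
\end{theorem}

\noindent{\bf Remark:} When $P$ is Gaussian, Markov's inequality gives this bound with $2u$ in place of $C_1u^2$. The theorem says that replacing $u$ by $u^2$ is the whole price of log-concave misspecification, in any dimension and however degenerate $g$ is. The proof is in Appendix~\ref{app:tail}.

\medskip
A mixture is at most the largest of its component densities. So for $q\in\cP_k$ and $R=\log(q/\phi_P)(X)$, a union bound gives $P(R>C_1(u+\log k)^2)\le e^{-u}$ for $u\ge1$. Integrating, for $k\ge2$,
\begin{equation}
\label{eq:moments}
\E R_+\le(\E R_+^2)^{1/2}\le C\log^2k.
\end{equation}

\section{A Test for Clusters Based on Relative Fit}
\label{sec:test}

\subsection{The Basic Test}

We test the hypothesis $H_0$ that $P$ is log-concave. Divide an i.i.d.\ sample into parts $\mathcal D_1$ and $\mathcal D_2$, with $|\mathcal D_2|=n$. Fit $\widehat p_k\in\cP_k$ to $\mathcal D_1$ by any method. As in the split likelihood ratio test of \citet{WRB}, fit the smaller model to $\mathcal D_2$:
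\[
\widehat\Gamma_k=\frac1n\sum_{i\in\mathcal D_2}\log\widehat p_k(X_i)-\sup_{g\in\cP_1}\frac1n\sum_{i\in\mathcal D_2}\log g(X_i).
\]

\begin{theorem}
\label{thm:test}
For every log-concave $P$, all $n,d\ge1$, $k\ge2$, $\alpha\in(0,1)$, and every fitting method,
\[
\P\bigg(\widehat\Gamma_k>C_2\Big(\psi(k,d)+\frac{\log^2k}{\sqrt{n\alpha}}\Big)\bigg)\le\alpha.
\]
\end{theorem}

\begin{proof}
Condition on $\mathcal D_1$. Taking $g=\phi_P$ shows that $\widehat\Gamma_k$ is at most the average of the i.i.d.\ variables $(\log(\widehat p_k/\phi_P)(X_i))_+$. Their mean is at most $C\psi(k,d)$ by Theorem~\ref{thm:main}. Their standard deviation is at most $C\log^2k$ by \eqref{eq:moments}. Apply Chebyshev's inequality.
\end{proof}

\noindent{\bf Remark:} Given $\mathcal D_1$, the statistic converges to $\E_P\log(\widehat p_k/\phi_P)$ as $n\to\infty$. By the lower bound in Theorem~\ref{thm:main}, the margin $\psi(k,d)$ therefore cannot be reduced in order. On the other hand, if $P=\frac12P_1+\frac12P_2$, then the mixture $\frac12\phi_{P_1}+\frac12\phi_{P_2}$ gains at least $S(P_1,P_2)-\log2$. So with a good fit the test detects any two equally weighted groups whose separation exceeds a universal constant. This includes groups with the same mean whose scales differ by a factor $1+C/\sqrt d$.

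\subsection{The Likelihood under the Alternative}

Now suppose that
\begin{equation}
\label{eq:model}
P=\sum_{\ell=1}^mw_\ell P_\ell,\qquad P_1,\dots,P_m\text{ log-concave},
\end{equation}
with positive weights. Put $w=\min_\ell w_\ell$ and $S_*=\min_{\ell\ne\ell'}S(P_\ell,P_{\ell'})$. A mixture $q=\sum_{j=1}^m\pi_jg_j$ assigns $x$ to the component that maximizes $\pi_jg_j(x)$. Let $\err(q)$ be the largest over $\ell$ of the $P_\ell$-probability that $X$ is not assigned to component $\ell$, minimized over relabelings of the components.

\begin{theorem}
\label{thm:mle}
Let $P$ be as in \eqref{eq:model} with $m\ge2$.
\begin{enumerate}
\item {\bf Too many components:} For every $k\ge m$, $\ \Gamma_k(P)-\Gamma_m(P)\le C\psi(k,d)+\log m$.
\item {\bf Recovery:} Let $\gamma\ge0$ and suppose that $wS_*\ge C(\gamma+\log^2m)$. Then every $q\in\cP_m$ with $\E_P\log(q/\phi_P)\ge\Gamma_m(P)-\gamma$ has exactly $m$ components, and
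\[
\err(q)\le\exp\bigg(-c\sqrt{\frac{wS_*}{\gamma+\log^2m}}\,\bigg).
\]
In particular, $\Gamma_m(P)-\Gamma_{m-1}(P)\ge\gamma$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} For separated clusters, the curve $k\mapsto\Gamma_k(P)$ thus has an elbow at the true number of clusters. It jumps by at least $cwS_*$ at $k=m$ and gains only $O(\log^2k)$ afterwards. Every near-maximizer of the unconstrained population likelihood at $k=m$ finds the clusters. The proof is in Appendix~\ref{app:alt}.

\section{A Sequential Approach}
\label{sec:seq}

The sample likelihood over $\cP_k$ is unbounded for $k\ge2$, so the test of Section~\ref{sec:test} does not extend directly to a null with several clusters. We avoid this by counting large likelihood ratios instead of averaging them, in the spirit of the median version of \rift.

Let $X_1,\dots,X_n$ be i.i.d.\ from $P$, with empirical distribution $\P_n$. Fix a resolution $\epsilon\in(0,1/8]$ and put $\tau_k=C_1\log^2(4/\epsilon)+\log k$. Call $q\in\cP_k$ \emph{adequate at order $k$} if
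\[
\P_n\Big(\log\frac{g(X)}{q(X)}>\tau_k\Big)\le\epsilon\qquad\text{for every Gaussian density }g.
\]
Try $k=1,2,\dots$ in turn, and let $\widehat m$ be the first order at which an adequate mixture exists. Let $\widehat q$ be any such mixture. The principle of reporting the simplest adequate model is due to \citet{Donoho} and \citet{Davies}.

\begin{theorem}
\label{thm:count}
Let $P$ be as in \eqref{eq:model} and let $\alpha\in(0,1)$.
\begin{enumerate}
\item {\bf Validity:} If $n\ge C\epsilon^{-1}\big(d^2\log(1/\epsilon)+\log(1/\alpha)\big)$, then $\P(\widehat m\le m)\ge1-\alpha$. No condition on the weights or the separation is needed.
\item {\bf Power:} Suppose that $m\ge2$, $w\ge8\epsilon$, $S_*\ge C\log^2(1/\epsilon)$, and
\[
n\ge C\epsilon^{-1}\big(md^2\log^2(1/\epsilon)+\log(1/\alpha)\big).
\]
Then with probability at least $1-\alpha$,
\[
\widehat m=m\qquad\text{and}\qquad\err(\widehat q)\le\exp\big(-c\sqrt{S_*}/\log(1/\epsilon)\big).
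\]
\end{enumerate}
\end{theorem}

At a fixed resolution and confidence level, constant separation and $O(d^2)$ observations therefore suffice. Some constant separation is necessary, because $\frac12N(-1,1)+\frac12N(1,1)$ is itself log-concave. The order $d^2$ is necessary too, even for Gaussian clusters.

\begin{proposition}
\label{prop:lower}
For every $S_0>0$ there is $c(S_0)>0$ with the following property. If $n\le c(S_0)d^2$, then every test of level $\alpha$ at $N(0,I_d)$ has power at most $\alpha+0.1$ against some equal mixture of two Gaussians whose separation is at least $S_0$.
\end{proposition}

\noindent{\bf Remark:} In terms of the dimension, arbitrary log-concave clusters are thus no harder to count than Gaussian ones. We do not claim that the dependence on $m$ and $w$ is optimal. In particular, $S$ is logarithmic in the distance between the means, so for many clusters that differ only in location, distance-based methods need less separation. Both results of this section are proved in Appendix~\ref{app:alt}.

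\section{Conclusion}
\label{sec:conc}

We found, for every $k$ and $d$, the order of the largest improvement that $k$ Gaussians can offer over one on a single log-concave cluster. Because it is bounded in $d$, relative fit becomes valid evidence of clustering once a dimension-free margin is subtracted. The same fact gives guarantees for Gaussian mixture clustering of non-Gaussian data in high dimensions.

Our results are theoretical. The constants are universal but we have not optimized them, and we have no efficient algorithm for computing $\widehat m$. The most useful open problem for practice is the numerical value of the supremum of $\Gamma_2$ over log-concave distributions in all dimensions. We also ask whether the corresponding supremum of $\Gamma_k$ is $(\frac12+o(1))\log^2k$, as the exponential example suggests.

\appendix

\section{Proof of the Likelihood Ratio Bound}
\label{app:tail}

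\subsection{Results Used without Proof}

The first three facts concern an isotropic log-concave $X$ in $\R^d$, for any $d\ge1$.
\begin{itemize}
\item[(F1)] The density of $X$ is at most $C_0^d$ \citep{KLslice}.
\item[(F2)] $\mathrm{Var}(X^TMX)\le8\|M\|_F^2$ for every symmetric $M$ \citep[Theorem~1.2]{Letwin}. By Cauchy--Schwarz, it follows that $\|\E[(\theta^TX)XX^T]\|_F^2\le8\|\theta\|^2$ for every $\theta$.
\item[(F3)] $\mathrm{Var}f(X)\le C\,\E\|\nabla f(X)\|^2$ for locally Lipschitz $f$ \citep[Theorem~1.1]{BKL}.
\item[(F4)] If $X$ has density $p$ and $p(x)e^{t\|x\|^2/2}$ is log-concave for some $t>0$, then for $\nu\ge2$ and locally Lipschitz $f$, $\|f(X)-\E f(X)\|_{L^\nu}\le C\sqrt{\nu/t}\,\|\nabla f(X)\|_{L^\nu}$ \citep{BE,AS}.
\item[(F5)] If $X$ is log-concave and $R$ is a polynomial of degree at most two, then for $\nu\ge1$ and $t>0$, $\|R(X)\|_{L^\nu}^{1/2}\,\P(|R(X)|\le t)\le C\nu\sqrt t$ \citep[Theorem~8]{CW}.
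\end{itemize}

\subsection{Reduction to Quadratic Polynomials}

Density ratios and $S$ are affine invariant. So in this appendix and the next we take $X\sim P$ isotropic, and $\phi=\phi_P$ is the standard Gaussian density. Let $\cQ$ be the set of polynomials
\[
Q(x)=b^Tx+x^TBx-\tr B,\qquad B\text{ symmetric},\quad\|B\|_{\op}\le1,
\]
and put $v(Q)=\|b\|^2+\|B\|_F^2$. The function $\log(g/\phi)$ is quadratic, but its Hessian is arbitrarily large in directions where $g$ is thin. The next lemma handles those directions by slicing.

\begin{lemma}
\label{lem:decomp}
For every Gaussian density $g$ there are $Q\in\cQ$ and a function $U$ with $\E e^{U(X)/2}\le1$ such that, pointwise,
\[
\log\frac g\phi\le U+C\Big(Q-\frac{v(Q)}4\Big)-S(\phi,g).
\]
\end{lemma}

\begin{proof}
Rotate so that $g=N(\mu,\mathrm{diag}(\lambda_1,\dots,\lambda_d))$. Then $\log(g/\phi)=\sum_ir_i$, where
\[
r_i=-\frac12\log\lambda_i-\frac{(x_i-\mu_i)^2}{2\lambda_i}+\frac{x_i^2}2.
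\]
By \eqref{eq:S}, the matrix determinant lemma and $\log(1+y)\le y$,
\[
S(\phi,g)\le\sum_ih_i,\qquad h_i=\frac12\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}+\frac{\mu_i^2}{4(1+\lambda_i)}.
\]
Put $\lambda_0=(8\pi C_0^2)^{-4}$ and $J=\{i:\lambda_i<\lambda_0\}$.

\medskip
\noindent{\bf Case 1: $i\notin J$.} Write $r_i=b_ix_i+B_{ii}(x_i^2-1)-K_i$, where
\[
b_i=\frac{\mu_i}{\lambda_i},\qquad B_{ii}=\frac12\Big(1-\frac1{\lambda_i}\Big),\qquad K_i=\frac12\Big(\log\lambda_i+\frac1{\lambda_i}-1+\frac{\mu_i^2}{\lambda_i}\Big).
\]
Let $\phi_i,g_i$ be the one-dimensional marginals. Then $K_i=K(\phi_i,g_i)$ and $h_i=-\log\int\sqrt{\phi_ig_i}$, so Jensen's inequality gives $h_i\le K_i/2$. The inequality $y-1-\log y\ge(y-1)^2/(2\max\{1,y\})$ at $y=1/\lambda_i$ gives $K_i\ge\lambda_0(b_i^2+B_{ii}^2)/2$. Hence
\[
r_i\le b_ix_i+B_{ii}(x_i^2-1)-\frac{\lambda_0}4(b_i^2+B_{ii}^2)-h_i,\qquad|B_{ii}|\le\frac1{\lambda_0}.
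\]

\noindent{\bf Case 2: $i\in J$.} Define
\[
U(x)=-\sum_{i\in J}\Big(\frac{(x_i-\mu_i)^2}{4\lambda_i}+\log(8\pi C_0^2\lambda_i)\Big).
\]
The marginal $(X_i)_{i\in J}$ is isotropic and log-concave. Bounding its density by (F1) and evaluating the Gaussian integral gives $\E e^{U(X)/2}\le1$. Next we use $1/(4\lambda_i)\ge1/2$, then $\log(8\pi C_0^2)\le-\frac14\log\lambda_i$ and $h_i\le-\frac14\log\lambda_i+\frac14\mu_i^2$. These give
\[
\sum_{i\in J}r_i\le U+\sum_{i\in J}\Big(\frac12\log\lambda_i+\log(8\pi C_0^2)+\mu_ix_i-\frac{\mu_i^2}2\Big)
\le U+\sum_{i\in J}\Big(\mu_ix_i-\frac{\mu_i^2}4-h_i\Big).
\]
Put $b_i=\mu_i$ and $B_{ii}=0$ for $i\in J$.

\medskip
Adding the two cases proves the lemma with $Q=\lambda_0\sum_i\big(b_ix_i+B_{ii}(x_i^2-1)\big)$ and $C=1/\lambda_0$.
\end{proof}

We also need a standard two-step moment bound; see \citet{AW}. Suppose that $\|f(X)-\E f(X)\|_{L^\nu}\le D\|\nabla f(X)\|_{L^\nu}$ for all locally Lipschitz $f$ of polynomial growth. Apply this first to $Q\in\cQ$ and then to the $2$-Lipschitz function $\|\nabla Q\|$. The result, which does not need isotropy, is
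\begin{equation}
\label{eq:twostep}
\|Q(X)-\E Q(X)\|_{L^\nu}\le D\big(\E\|\nabla Q(X)\|^2\big)^{1/2}+2D^2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:tail}}

Let $\nu\ge2$ and let $f(X)$ have median zero. Then $F=\mathrm{sign}(f)|f|^{\nu/2}$ also has median zero, so $\E F^2\le2\mathrm{Var}F$. By (F3) and H\"older's inequality, $\|f\|_{L^\nu}\le C\nu\|\nabla f\|_{L^\nu}$. Thus \eqref{eq:twostep} holds with $D=C\nu$.

Take $Q$ and $U$ from Lemma~\ref{lem:decomp} and put $\nu=u+1$. We have $\E Q=0$ and $\E\|\nabla Q\|^2\le4v(Q)$. By Markov's inequality, each of the bounds
\[
Q(X)\le Cu\sqrt{v(Q)}+Cu^2,\qquad U(X)\le2(u+1)
\]
fails with probability at most $e^{-u-1}$. When both hold, $Q(X)-v(Q)/4\le Cu^2$, and Lemma~\ref{lem:decomp} gives $\log(g/\phi)(X)\le C_1u^2-S(\phi,g)$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The dimension-dependent upper bound rests on the following inequality.

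\begin{lemma}
\label{lem:max}
Let $X$ be isotropic and log-concave in $\R^d$. Let $Q_1,\dots,Q_k\in\cQ$, and suppose that $s=\log k$ lies in $[2,d]$. Then
\[
\E\max_j\Big(Q_j(X)-\frac{v(Q_j)}4\Big)_+\le Cs\log\frac{ed}s.
\]
\end{lemma}

We first deduce the theorem, and then prove the lemma.

\subsection{The Upper Bound}

Let $q\in\cP_k$, $R=\log(q/\phi)(X)$ and $s=\log k$. If $s<2$, then $\psi(k,d)\ge c$ and \eqref{eq:moments} suffices. If $s>d$, then $\psi(k,d)\ge d\log2$. Writing $p$ for the density of $X$ and using (F1),
\[
\E R_+\le\E\frac{q(X)}{p(X)}+\E\Big(\log\frac{p(X)}{\phi(X)}\Big)_+\le1+d\log(C_0\sqrt{2\pi})+\frac d2\le Cd.
\]
Finally let $2\le s\le d$. Apply Lemma~\ref{lem:decomp} to each component of $q$, repeating components if there are fewer than $k$. Since $S\ge0$,
\[
R_+\le\max_j(U_j)_++C\max_j\big(Q_j-v(Q_j)/4\big)_+.
\]
By Jensen's inequality the first term has mean at most $2\log(1+k)$. Lemma~\ref{lem:max} and \eqref{eq:moments} now give $\E R_+\le Cs\min\{s,\log(ed/s)\}\le C\psi(k,d)$.

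\subsection{The Lower Bound}

Let $E_d$ be the law of $d$ independent standard exponential variables, centered to have mean zero. A product of Gaussian mixtures is a Gaussian mixture, so
\begin{equation}
\label{eq:super}
\Gamma_{kk'}(P\otimes P')\ge\Gamma_k(P)+\Gamma_{k'}(P').
\end{equation}
We claim that $\Gamma_r(E_{r-1})\ge c\log^2r$ for every $r\ge2$. Under $E_{r-1}$, let $a=\E\max_iX_i=\sum_{i<r}1/i-1\ge\log r-1$. Let $q$ be the equal mixture of the Gaussians $N(ae_i,I)$, $i<r$. Then $\log(q/\phi)(x)\ge a\max_ix_i-a^2/2-\log r$, so $\Gamma_r(E_{r-1})\ge a^2/2-\log r$. This proves the claim for large $r$. For the finitely many other $r$, use $\Gamma_r(E_{r-1})\ge\Gamma_2(E_1)>0$, which follows from \eqref{eq:super} and Proposition~\ref{prop:pos}.

Now put $s=\log k$ and
\[
r=\max\big\{2,\lfloor\min\{k,1+d/s\}\rfloor\big\},\qquad N=\Big\lfloor\min\Big\{\frac s{\log r},\frac d{r-1}\Big\}\Big\rfloor.
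\]
We have $r\le k$. Also $r-1\le d$, since $r\ge3$ forces $s>1$. Hence $N\ge1$. Because $r^N\le k$ and $N(r-1)\le d$, \eqref{eq:super} gives $\Gamma_k(E_d)\ge cN\log^2r$. If $s\le d$, then $d/(r-1)\ge s$, so $N\ge cs/\log r$ and $\Gamma_k(E_d)\ge cs\log r\ge c\psi(k,d)$. If $s>d$, then $r=2$ and $N=d\ge\psi(k,d)$. This proves the lower bound.

\subsection{Stochastic Localization}

In proving Lemma~\ref{lem:max} we may assume that the density $p$ of $X$ has compact support. Indeed, conditioning on large balls and restandardizing gives isotropic log-concave vectors that converge to $X$ in distribution and in all moments.

We recall the construction of \citet{Eldan}, in the form described by \citet{KLnotes}. Let $W$ be a standard Brownian motion in $\R^d$. There is an adapted family of random densities $p_t(x)\propto p(x)\exp(\theta_t^Tx-t\|x\|^2/2)$ with $p_0=p$ and $\E p_t=p$. Let $a_t$, $A_t$ and $H_t$ be the mean, covariance and third central moment tensor of $p_t$. They are bounded processes, and they satisfy
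\begin{equation}
\label{eq:sl}
da_t=A_t\,dW_t,\qquad dA_t=H_t[dW_t]-A_t^2\,dt,\qquad A_t\preceq I/t.
\end{equation}
Here $H[z]_{ij}=\sum_lH_{ijl}z_l$. For a matrix $B$, we write $H(B)$ for the vector with entries $\sum_{ij}H_{ijl}B_{ij}$.

Work in an eigenbasis of $A_t$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. Let $\bar A_t$ be obtained from $A_t$ by replacing the eigenvalues above $4$ by zero. Let $\bar H_t$ be obtained from $H_t$ by replacing $H_{ijl}$ by zero unless $\lambda_i,\lambda_j,\lambda_l\le4$. We have $H_{ijl}=\sqrt{\lambda_i\lambda_j\lambda_l}\,\E Y_iY_jY_l$, where $Y$ has the standardized version of the law $p_t$. So (F2) gives
\begin{equation}
\label{eq:H}
\sum_{i,j\le l}H_{ijl}^2\le8\lambda_l^3,\qquad
\|\bar H_t(B)\|^2\le512\|B\|_F^2,\qquad
\sum_{ijl}(H-\bar H)_{ijl}^2\le24\sum_{\lambda_l>4}\lambda_l^3.
\end{equation}
The third bound follows from the first by grouping the triples according to their largest index.

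The next lemma shows that few eigenvalues are large. Its proof is the multiscale argument of \citet{Guan}, run with \eqref{eq:H} as input in order to obtain the exponent $1/T$.

\begin{lemma}
\label{lem:eig}
For $0<T\le c$, we have $\E\sum_l\lambda_l(T)^3\,\mathbf 1\{\lambda_l(T)>4\}\le Cde^{-c/T}$.
\end{lemma}

\begin{proof}
{\bf Step 1: A differential inequality.} Let $\sigma(y)=1/(1+e^{-y})$. For $\beta\ge1$ and $r\in[2,4]$, put $f(x)=(1+x)^3\sigma(\beta(x-r))$ for $x\ge0$. We have $|\sigma'|,|\sigma''|\le\sigma(1-\sigma)$ and $(1+x)^3(1-\sigma(\beta(x-r)))\le C$. Therefore $|f''(x)|\le C(x+\beta^2)\sigma(\beta(x-r))$. The right side is increasing in $x$, so $f^*(x)=\max_{[0,x]}|f''|$ satisfies $x^3f^*(x)\le C(x+\beta^2)f(x)$. It\^o's formula and \eqref{eq:sl} give
\[
\frac d{dt}\E\tr f(A_t)=\frac12\E\sum_{ijl}H_{ijl}^2\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}-\E\sum_i\lambda_i^2f'(\lambda_i),
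\]
where the quotient means $f''(\lambda_i)$ if $\lambda_i=\lambda_j$. We drop the last term because $f'\ge0$. The quotient is at most $f^*(\lambda_{\max\{i,j,l\}})$. Grouping by the largest index, and using \eqref{eq:H} and $\lambda_l\le1/t$,
\begin{equation}
\label{eq:ode}
\frac d{dt}\E\tr f(A_t)\le12\,\E\sum_l\lambda_l^3f^*(\lambda_l)\le C\Big(\frac1t+\beta^2\Big)\E\tr f(A_t).
\end{equation}

\noindent{\bf Step 2: Iteration over scales.} Let $\eta\in(0,1]$ be a constant to be chosen, and let $T\le\eta^2$. For $j\ge0$ put
\[
t_j=\frac T{16^j},\qquad\beta_j=\frac{\eta8^j}T,\qquad r_j=2+2^{1-j},\qquad z_j=\frac{4^j}T.
\]
Then $\beta_j\ge1$, $\beta_j^2t_j=\eta^2z_j\ge1$ and $\beta_j(r_j-r_{j+1})=\eta z_j$. Let $f_j$ be the function of Step~1 with parameters $(\beta_j,r_j)$, and let $F_j=\E\tr f_j(A_{t_j})$. Considering $x\ge r_{j+1}$ and $x<r_{j+1}$ separately shows that $f_j\le2f_{j+1}+64e^{-\eta z_j}$. Integrating \eqref{eq:ode} over $[t_{j+1},t_j]$ therefore gives
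\[
F_j\le e^{C'\eta^2z_j}\big(F_{j+1}+de^{-\eta z_j}\big),
\]
with a universal $C'\ge1$ that does not depend on $\eta$. Choose $\eta=3/(8C')$. Since $\sum_{i\le j}z_i\le\frac43z_j$, iteration gives, for every $N$,
\[
F_0\le d\sum_{j=0}^Ne^{-\eta z_j/2}+e^{\eta z_N/2}F_{N+1}.
\]

\noindent{\bf Step 3: The remainder vanishes.} By \eqref{eq:sl}, $A_t\preceq I+\int_0^tH[dW]$. The entries of this integral are martingales with bounded diffusion coefficients. So $\P(\|A_t\|_{\op}>2)\le C_pe^{-c_p/t}$, with constants that may depend on $p$. Splitting according to this event, and using that $A_t$ is bounded,
\[
F_{N+1}\le27de^{-2\eta z_{N+1}}+C_p'\exp(-c_p16^{N+1}/T).
\]
Hence $e^{\eta z_N/2}F_{N+1}\to0$, and $F_0\le Cde^{-\eta/(2T)}$. The lemma follows because $f_0(x)\ge x^3/2$ for $x>4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:max}}

We run the localization until about $s$ eigenvalues may have become large. Their contribution is bounded by one random variable that does not depend on the polynomial, so it needs no union bound. Everything else has exponential tails.

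Put $T=c'/\log(ed/s)$. For a small enough constant $c'\le1/64$, Lemma~\ref{lem:eig} gives $\E\sum_{\lambda_l(t)>4}\lambda_l(t)^3\le Cs$ for all $t\le T$. Given $W$, draw $X$ from $p_T$, and write $\E_T$ for expectation given $W$. Unconditionally, $X$ has density $p$.

\medskip
\noindent{\bf Step 1: The large eigenvalues.} Define
\[
\bar a_t=\int_0^t\bar A\,dW,\qquad y=a_T-\bar a_T,\qquad N=\int_0^T(H-\bar H)[dW],\qquad G=\int_0^T(A_t^2-\bar A_t^2)\,dt\succeq0,
\]
and put $\Xi=\|y\|^2+\|N\|_F^2+\tr G+\tr(A_T-\bar A_T)$. It\^o's isometry and \eqref{eq:H} give $\E\Xi\le Cs$.

\medskip
\noindent{\bf Step 2: The conditional mean.} Fix $Q\in\cQ$ and $\delta\in(0,1)$. The constants below do not depend on $\delta$. We have
\begin{align*}
\E_TQ(X)&=b^Ta_T+a_T^TBa_T+\tr\big(B(A_T-I)\big),\\
A_T-I&=\int_0^T\bar H[dW]+N-\int_0^T\bar A_t^2\,dt-G,\\
\bar a_T^TB\bar a_T&=2\int_0^T(\bar A_tB\bar a_t)^TdW_t+\int_0^T\tr(B\bar A_t^2)\,dt.
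\end{align*}
Substitute $a_T=\bar a_T+y$. The two terms $\int_0^T\tr(B\bar A_t^2)\,dt$, which may be of order $dT$, cancel. What remains is
\[
\E_TQ(X)=M_T+(b+2B\bar a_T)^Ty+y^TBy+\tr(BN)-\tr(BG),
\]
where
\[
M_t=\int_0^t\big(\bar A(b+2B\bar a)+\bar H(B)\big)^TdW.
\]
Let $V=\sup_{t\le T}\|B\bar a_t\|^2$. Using $\|B\|_{\op}\le1$, $\|\bar A_t\|_{\op}\le4$ and \eqref{eq:H},
\begin{equation}
\label{eq:mean1}
\E_TQ(X)\le M_T+\delta\big(v(Q)+V\big)+\frac C\delta\Xi,\qquad\langle M\rangle_T\le C\big(v(Q)+V\big).
\end{equation}

For a continuous martingale $L$ with $L_0=0$, put $\zeta(L)=\sup_{t\le T}(L_t-\frac12\langle L\rangle_t)\ge0$. The maximal inequality for the exponential supermartingale gives $\P(\zeta(L)>u)\le e^{-u}$. By definition, $M_T\le\frac\delta2\langle M\rangle_T+\zeta(\delta M)/\delta$.

To control $V$, write $\|B\bar a_t\|^2=L_t+\int_0^t\|B\bar A_u\|_F^2\,du$, where $L_t=2\int_0^t(\bar AB^2\bar a)^TdW$. Here $\langle L\rangle_T\le64TV\le V$, and the integral is at most $16T\|B\|_F^2\le v(Q)/4$. Thus $V\le\zeta(L)+V/2+v(Q)/4$, which gives
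\begin{equation}
\label{eq:V}
V\le2\zeta(L)+v(Q)/2.
\end{equation}
Inserting these bounds in \eqref{eq:mean1},
\begin{equation}
\label{eq:mean2}
\E_TQ(X)\le C\delta\,v(Q)+\frac C\delta\big(\Xi+\zeta(\delta M)+\zeta(L)\big).
\end{equation}

\noindent{\bf Step 3: The conditional fluctuation.} Splitting $A_T=\bar A_T+(A_T-\bar A_T)$ and using \eqref{eq:V},
\begin{equation}
\label{eq:grad}
\E_T\|\nabla Q\|^2=\|b+2Ba_T\|^2+4\tr(B^2A_T)\le C\big(v(Q)+\zeta(L)+\Xi\big).
\end{equation}
By (F4), inequality \eqref{eq:twostep} holds under $p_T$ with $\nu=s$ and $D=C\sqrt{s/T}$. Therefore
\[
Z=\max_j\frac{|Q_j(X)-\E_TQ_j(X)|}{D(\E_T\|\nabla Q_j\|^2)^{1/2}+2D^2}
\]
satisfies $\E Z^s\le k=e^s$, and so $\E Z^2\le e^2$. For every $j$,
\begin{equation}
\label{eq:fluct}
Q_j(X)-\E_TQ_j(X)\le\delta\,\E_T\|\nabla Q_j\|^2+\frac C\delta D^2(1+Z^2).
\end{equation}

\noindent{\bf Step 4: Conclusion.} Let $M_j$ and $L_j$ be the martingales of Step~2 for $Q_j$. By \eqref{eq:mean2}, \eqref{eq:grad} and \eqref{eq:fluct},
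\[
Q_j(X)\le C\delta\,v(Q_j)+\frac C\delta\Big(\Xi+\zeta(\delta M_j)+\zeta(L_j)+D^2(1+Z^2)\Big).
\]
Choose $\delta$ to be a universal constant with $C\delta\le1/4$. The maximum of the $2k$ variables $\zeta(\delta M_j),\zeta(L_j)$ has mean at most $1+\log(2k)$. Hence
\[
\E\max_j\big(Q_j(X)-v(Q_j)/4\big)_+\le C(s+D^2)\le Cs\log(ed/s).
\]
This proves Lemma~\ref{lem:max} and completes the proof of Theorem~\ref{thm:main}. \hfill$\Box$

\section{Proof of the Results for Several Clusters}
\label{app:alt}

Throughout, $P$ is as in \eqref{eq:model} and $\phi_\ell=\phi_{P_\ell}$. Theorems~\ref{thm:mle} and~\ref{thm:count} both follow from one lemma.

\begin{lemma}
\label{lem:recover}
Let $m\ge2$, $\tau\ge\log^2m$ and $S_*\ge C\tau$. Let $q=\sum_{j=1}^k\pi_jg_j$ be a Gaussian mixture with $k\le m$ and positive weights. Suppose that $P_\ell(\log(q/\phi_\ell)\ge-\tau)\ge1/2$ for every $\ell$. Then $k=m$ and $\err(q)\le\exp(-c\sqrt{S_*/\tau})$.
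\end{lemma}

\begin{proof}
Put $\tau'=\tau+\log m+C_1\log^2(4m)\le C\tau$. We may assume that $S_*>4\tau'$. By the hypothesis, Theorem~\ref{thm:tail} and a union bound, there is a set $G_\ell$ with $P_\ell(G_\ell)\ge1/4$ on which
\[
\log(q/\phi_\ell)\ge-\tau\qquad\text{and}\qquad\log(g_j/\phi_\ell)\le C_1\log^2(4m)-S(P_\ell,g_j)\ \text{ for all }j.
\]
Say that $j$ is \emph{near} $\ell$ if $S(P_\ell,g_j)\le\tau'$. At a point of $G_\ell$, an index $j$ that maximizes $\pi_jg_j$ satisfies $\pi_jg_j\ge q/m$, so it is near $\ell$. Thus every cluster has a near index. By the triangle inequality for $\sqrt S$, no index is near two clusters. Hence $k=m$, and after relabeling, $\ell$ is the only index near $\ell$.

It follows that the quadratic polynomial $R=\log(\pi_\ell g_\ell/\phi_\ell)$ satisfies $|R|\le\tau'$ on $G_\ell$. By (F5), $\|R\|_{L^\nu}\le C\nu^2\tau$ under $P_\ell$ for all $\nu\ge1$. Markov's inequality with $\nu=c\sqrt{S_*/\tau}$ gives
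\[
P_\ell(R<-S_*/8)\le\exp(-c\sqrt{S_*/\tau}).
\]
For $j\ne\ell$, the triangle inequality gives $S(P_\ell,g_j)\ge(\sqrt{S_*}-\sqrt{\tau'})^2\ge S_*/4$. Theorem~\ref{thm:tail} with $C_1u^2=S_*/16$ then gives
\[
P_\ell\Big(\max_{j\ne\ell}\log(g_j/\phi_\ell)\ge-S_*/8\Big)\le m\exp(-c\sqrt{S_*}).
\]
Outside these two events, $X$ is assigned to component $\ell$. Since $S_*\ge C\tau\ge C\log^2m$, the two probabilities add up to at most $\exp(-c\sqrt{S_*/\tau})$, with a smaller $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mle}}

Put $L=\sum_\ell w_\ell\E_{P_\ell}\log\phi_\ell$. For a mixture $q$ let $R_\ell=\log(q/\phi_\ell)$, so that $\E_P\log q=L+\sum_\ell w_\ell\E_{P_\ell}R_\ell$. For $q\in\cP_k$, Theorem~\ref{thm:main} bounds this by $L+C\psi(k,d)$. For $q^*=m^{-1}\sum_\ell\phi_\ell$, it is at least $L-\log m$. This proves part~1.

Now let $q$ be as in part~2. Then $\sum_\ell w_\ell\E_{P_\ell}R_\ell\ge-\log m-\gamma$. By \eqref{eq:moments},
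\[
\sum_\ell w_\ell\,\E_{P_\ell}(-R_\ell)_+\le\gamma+C\log^2m.
\]
By Markov's inequality, the hypothesis of Lemma~\ref{lem:recover} holds with $\tau=C(\gamma+\log^2m)/w$. The lemma gives the number of components and the error bound. In particular no element of $\cP_{m-1}$ comes within $\gamma$ of the optimum over $\cP_m$, which is the last claim. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:count}}

We use the following consequence of the relative Vapnik--Chervonenkis (VC) inequalities \citep[Theorem~5.1]{BBL}. Suppose a class of sets has VC dimension at most $V\ge1$, and $n\ge C\epsilon^{-1}(V\log(1/\epsilon)+\log(1/\alpha))$. Then with probability at least $1-\alpha/2$, every set $A$ in the class satisfies
\begin{equation}
\label{eq:vc}
P(A)\le\epsilon/4\ \Longrightarrow\ \P_n(A)\le\epsilon\ \Longrightarrow\ P(A)\le4\epsilon.
\end{equation}

\noindent{\bf Validity.} Let $q^*=m^{-1}\sum_\ell\phi_\ell$. For every Gaussian $g$, Theorem~\ref{thm:tail} gives
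\[
P\big(\log(g/q^*)>\tau_m\big)\le\sum_\ell w_\ell P_\ell\big(\log(g/\phi_\ell)>C_1\log^2(4/\epsilon)\big)\le\epsilon/4.
\]
The sets on the left are positivity sets of functions in the span of $\log q^*$ and the quadratic polynomials. So their VC dimension is at most the dimension of that span, which is at most $4d^2$. By \eqref{eq:vc}, $q^*$ is adequate at order $m$ with probability at least $1-\alpha/2$, and then $\widehat m\le m$.

\medskip
\noindent{\bf Power.} Intersections of at most $m$ positivity sets of quadratic polynomials form a class of VC dimension at most $Cmd^2\log m$ \citep{Blumer}. Since $m\le1/\epsilon$, \eqref{eq:vc} holds for this class with probability at least $1-\alpha/2$. Suppose that it does, and that $\widehat m\le m$. Write $\widehat q=\sum_j\pi_jg_j$ and put $\tau=\tau_m+\log m$, so that $\log^2m\le\tau\le C\log^2(1/\epsilon)$. Consider
\[
A_\ell=\bigcap_j\Big\{\log\frac{\phi_\ell}{\pi_jg_j}>\tau\Big\}\subset\Big\{\log\frac{\phi_\ell}{\widehat q}>\tau_{\widehat m}\Big\}.
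\]
Adequacy, applied with $g=\phi_\ell$, gives $\P_n(A_\ell)\le\epsilon$. Hence $P_\ell(A_\ell)\le4\epsilon/w\le1/2$. Outside $A_\ell$ we have $\log(\widehat q/\phi_\ell)\ge-\tau$. Lemma~\ref{lem:recover} now gives $\widehat m=m$ and the error bound. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:lower}}

We use the second moment method. Put $r=\lfloor d/2\rfloor$, $h=2S_0$ and $\delta=h/r$. By shrinking $c(S_0)$, we may assume that $d$ is large enough that $r\ge3$ and $\delta\le1/2$. For $U\in SO(r)$ let
\[
M_U=\sqrt\delta\begin{pmatrix}0&U\\U^T&0\end{pmatrix},\qquad p_U=\tfrac12N(0,I+M_U)+\tfrac12N(0,I-M_U),
\]
where $M_U$ is padded with zeros if $d$ is odd. The separation of the two components is $-\frac r2\log(1-\delta)\ge S_0$.

For symmetric $M,M'$ of operator norm less than one, $\int N(0,I+M)N(0,I+M')/\phi=\det(I-MM')^{-1/2}$. Put $V=UU'^T$. Expanding the logarithms of the determinants to second order and using $\cosh x\le e^{x^2/2}$,
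\[
\int\frac{p_Up_{U'}}\phi=\frac12\sum_\pm\det(I\pm\delta V)^{-1}\le\exp\Big(\delta^2\big((\tr V)^2+|\tr V^2|+h\big)\Big).
\]
Let $U,U'$ be independent and uniform on $SO(r)$, so that $V$ is uniform. The variables $\tr V$ and $\tr V^2$ have means $0$ and $1$, and they are $2\sqrt r$-Lipschitz in the Frobenius norm. By concentration on $SO(r)$ \citep[Theorem~5.17]{Meckes}, they are sub-Gaussian with universal constants. Consequently
\[
1+\chi^2\big(\E_Up_U^{\otimes n},\phi^{\otimes n}\big)\le\E\exp\Big(n\delta^2\big((\tr V)^2+|\tr V^2|+h\big)\Big)
\]
tends to $1$ as $n\delta^2\to0$, uniformly in $r$. Since $n\delta^2=nh^2/r^2$, a small enough $c(S_0)$ makes the total variation distance at most $0.1$. The average power against $p_U$ is then at most $\alpha+0.1$. \hfill$\Box$

\end{document}
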